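# Sustaining Long Data Resale Chains via Randomized Profit Reallocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data can be processed and resold many times, and profit reallocation returns part of each resale payment to upstream contributors. When valuations are positive and scale-invariant, reallocation is known to weakly expand trade. This comparison does not say how close a market can come to efficiency or which rule to use. It also excludes contributors whose processing costs must be paid out of later sales.

We study these questions for arbitrary Markov valuations of either sign, on chains and trees of depth $n$. Let $R$ be the sum of the stand-alone monopoly revenues of all trades, and let $C$ be the total expected net processing cost. We give a randomized reallocation rule that does not use the prior and has expected welfare at least $R/50-45n^2C$ in every history-independent threshold equilibrium. If $R\ge 4500n^2C$ and the conditional valuations have monotone hazard rates, this is a constant fraction of first-best welfare, whatever the size and depth of the market. The order $n^2$ is optimal in the worst case: on a chain with $R\ge n^2C/32$, no sequential, incentive-compatible, individually rational protocol creates positive welfare without a deficit. Randomization is also necessary: a deterministic prior-free reallocation rule can guarantee a constant fraction only if $R/C$ is exponential in $n$.

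## 1 Introduction

A dataset often creates most of its value far from its source. One firm cleans it, another trains a model on it, and a third builds a service on the model. If a single sale fails, everything downstream is lost. Profit reallocation addresses this problem by giving upstream participants shares of later payments [1, 3].

Ma et al. [1] formalized this setting as a sequential posted-price game on a chain, and Ma et al. [2] extended it to trees. Both papers show how to compute equilibria. Assuming positive and homogeneous (scale-invariant) valuations, they prove that every feasible reallocation weakly expands trade relative to a baseline in which sellers keep their payments. Their experiments indicate large gains. To our knowledge, however, no reallocation rule was known to approximate first-best welfare in this model.

Such a rule has to meet two conflicting requirements. A player whose processing cost exceeds her own benefit takes part only if later trades raise money, so some sellers must charge high prices. But a high price excludes buyers, and each excluded buyer takes all her descendants with her. The platform does not know where the costs lie, or where money can be raised with little damage.

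We show that random shares meet both requirements. For each depth $d\ge2$, the platform draws an integer $\ell_d$ uniformly from $\{1,\dots,2n\}$. Every upstream reseller receives the fraction $1/(100n\ell_d)$ of each payment at that depth, and the data's originator receives the rest. A separate coin handles the first sale. Sellers tend to keep prices low in order to reach the few trades with large shares, and even the smallest share is large enough to finance costs. For every Markov prior, expected equilibrium welfare is at least
$$R/50-45n^2C .$$
Here $R$ is the sum of the revenues that the trades would yield as separate monopolies, and $C$ is the total expected net cost. Equilibria are of the history-independent threshold form studied in [1, 2], with arbitrary tie-breaking among optimal prices.

Suppose that the expected positive value of each single sale is at most $\kappa$ times its monopoly revenue. For example, $\kappa=e$ under monotone hazard rates. If $R\ge4500n^2C$, the market then achieves a $1/(100\kappa)$ fraction of first-best welfare. In this regime the loss from monopoly pricing is paid once and does not compound along the chain.

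We also prove that the main features of this guarantee are unavoidable. The required ratio $R/C$ must be of order $n^2$ in the worst case, even for sequential protocols that know the prior and use arbitrary transfers without an expected deficit. The factor $1/\kappa$ is necessary for every reallocation mechanism. When $R/C$ is only guaranteed to be polynomial in $n$, every fixed rule can be held to an $O(\log n/n)$ fraction of first-best welfare. This includes the baseline, equal sharing [1] and geometric sharing [3].

Our contributions are therefore (1) a prior-free mechanism with a welfare guarantee that needs neither positivity nor homogeneity (Section 3), (2) a separation from fixed and from exactly budget-balanced mechanisms (Section 4.1), and (3) a matching impossibility for sequential protocols (Section 4.2). Further related work is in Appendix A, and proofs are in Appendix B.

## 2 Model

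### 2.1 Sequential Data Trading Game

We use the tree model of [2], which contains the chain model of [1]. The players are the nodes of a finite rooted tree of depth $n$. The root, player $0$, owns the data. Every other player $i$ has a parent $\pi(i)$ and a depth $d(i)\in\{1,\dots,n\}$. On a *chain*, $\pi(i)=i-1$ and $d(i)=i$.

Player $i$ privately knows her valuation $v_i\in\mathbb R$, which is her benefit from the data minus her processing cost. We write $v_i^+=\max\{v_i,0\}$ and $v_i^-=\max\{-v_i,0\}$.

**Assumption 2.1 (Markovian).** Valuations are generated from the root downward. Given its parent's valuation, each $v_i$ is drawn independently from a law $F_i(\cdot\mid v_{\pi(i)})$. The players know these laws. Each valuation has a finite mean, both unconditionally and given the valuation of any ancestor.

This assumption is in force throughout. We write $\mathbb E_i$ and $\Pr_i$ for expectation and probability over $v_i$ given $v_{\pi(i)}$.

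In *trade $i$*, player $\pi(i)$ posts a price $p_i\ge0$, and player $i$ accepts ($x_i=1$) or refuses ($x_i=0$). The trade occurs if she accepts and her parent has the data. Its indicator is $y_i=x_iy_{\pi(i)}$, where $y_0=1$.

### 2.2 Profit Reallocation Mechanism

**Definition 2.2 (Profit Reallocation Mechanism).** A mechanism $\mathbf t$ assigns a share $t_{ij}\ge0$ of the payment in trade $i$ to each strict ancestor $j$ of $i$, subject to $\sum_jt_{ij}\le1$. It is *budget-balanced* if equality holds for every trade.

A *randomized* mechanism draws $\mathbf t$ independently of the valuations and publishes it before trading begins. It is *prior-free* if the law of $\mathbf t$ depends only on the tree. After the draw, the players face an ordinary game of the kind studied in [1, 2].

### 2.3 Utility and Solution Concept

The utilities are
$$U_i=y_i(v_i-p_i)+\sum_k t_{ki}p_ky_k\quad(i\ne0),\qquad U_0=\sum_kt_{k0}p_ky_k .$$
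We omit $v_0$, which the root enjoys in every outcome. Social welfare is $\mathrm{SW}=\mathbb E\sum_iU_i$. Money withheld by the platform counts as lost, so $\mathrm{SW}$ is at most the *total surplus* $\mathbb E\sum_{i\neq0}y_iv_i$. Our guarantee holds for $\mathrm{SW}$, and our impossibility results hold even for total surplus.

**Definition 2.3 (Equilibrium).** An equilibrium consists of prices $p_i(v_{\pi(i)})$ and thresholds $s_i(v_i)$ with the following properties.

- Player $i$ accepts a price $p$ if and only if $s_i\ge p$.
- The threshold $s_i$ equals $v_i$ plus player $i$'s expected reallocated income, given $v_i$ and given that she obtains the data.
- The price $p_i$ maximizes the seller's expected income from the trades in the subtree of $i$.

These are the simplified equilibria of [1, Section 3.1] and [2, Section 4.1]. They exist by backward induction, since each pricing objective is upper semicontinuous and vanishes at infinity. Ties among optimal prices may be broken in any measurable way, which may depend on $\mathbf t$.

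### 2.4 Benchmarks

First-best welfare is $\mathrm{FB}=\mathbb E\max_{\mathbf y}\sum_{i\ne0}y_iv_i$. The maximum is over all $0/1$ vectors with $y_i\le y_{\pi(i)}$, chosen with knowledge of all valuations.

**Definition 2.4 (Marketable Value and Cost).** The *stand-alone revenue* of trade $i$ is $r_i=\max_{p\ge0}p\Pr_i[v_i\ge p]$, a function of $v_{\pi(i)}$. The *marketable value* and the *cost* of the market are
$$R=\sum_{i\ne0}\mathbb E\,r_i,\qquad C=\sum_{i\ne0}\mathbb E\,v_i^- .$$

The benchmark $R$ credits every trade with its monopoly revenue as though no earlier trade could fail. It can far exceed the revenue that a chain can actually raise.

**Definition 2.5 ($\kappa$-Boundedness).** A prior is *$\kappa$-bounded* if $\mathbb E_iv_i^+\le\kappa r_i$ for all $i\neq0$ and all $v_{\pi(i)}$.

**Fact 2.6.** We always have $\mathrm{FB}\ge R-C$. For a $\kappa$-bounded prior, $\mathrm{FB}\le\kappa R$. One may take:

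- (a) $\kappa=k$ if each conditional law has at most $k$ positive values;
- (b) $\kappa=e$ if each conditional law has a monotone (nondecreasing) hazard rate;
- (c) $\kappa=1+\ln H$ if all positive valuations lie in $[1,H]$.

## 3 Equilibrium Welfare under Randomized Profit Reallocation

This section defines the mechanism and simplifies its equilibria (Section 3.1). It then gives three local estimates (Section 3.2) and combines them into the main result, Theorem 3.6 (Section 3.3).

### 3.1 Harmonic Reallocation and Equilibrium Simplification

**Definition 3.1 (Harmonic Reallocation, HAR).** Draw $\ell_2,\dots,\ell_n$ uniformly from $\{1,\dots,2n\}$, and draw a bit $b$ with $\Pr[b=1]=1/50$. All draws are independent.

- In a trade of depth $d\ge2$, every non-root strict ancestor of the buyer receives the share $1/(100n\ell_d)$. The root receives the remainder, which is at least $0.99$.
- In a trade of depth $1$, the root receives the share $b$.

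HAR is prior-free. It is budget-balanced except at depth $1$, and Proposition 4.2 shows that this exception is needed.

Set
$$K=2n,\qquad w_d=K/\ell_d\in[1,K],\qquad \delta=1/(200n^2),$$
so that a reseller's share at depth $d$ is $\delta w_d$. We write $\mathbb E_w$ for expectation over the weights $w_d$, with $b$ and the valuations held fixed.

Most quantities below are indexed by a trade $k$ and are functions of the seller's valuation $v_{\pi(k)}$. For such a family $(X_k)$, define
$$X_i^\downarrow=\sum_{k:\ \pi(k)=i}X_k .$$
This is a function of $v_i$, and it is zero at a leaf. On a chain it is simply $X_{i+1}$. The marketable value and the cost of the subtree of $i$ are
$$R_i=r_i+\mathbb E_iR_i^\downarrow,\qquad C_i=\mathbb E_i\big[v_i^-+C_i^\downarrow\big].$$

Under HAR, all resellers weight later payments in the same way. Their common continuation value is defined, for $d(i)\ge2$, by
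$$V_i=\max_{p\ge0}\ \mathbb E_i\Big[\big(w_{d(i)}p+V_i^\downarrow\big)\,\mathbf 1\{v_i+\delta V_i^\downarrow\ge p\}\Big].\tag{1}$$

**Lemma 3.2.** In every equilibrium of HAR, $s_i=v_i+\delta V_i^\downarrow$ for all $i\ne0$. Define
$$\rho_i(p)=p\Pr\nolimits_i[s_i\ge p],\qquad L_i(p)=\mathbb E_i\big[V_i^\downarrow\,\mathbf 1\{0\le s_i<p\}\big].$$
These functions depend on the draw only through the weights of depths greater than $d(i)$. If $d(i)\ge2$, then $p_i$ maximizes $w_{d(i)}\rho_i(p)-L_i(p)$. If $d(i)=1$ and $b=0$, then $L_i(p_i)=0$.

A reseller thus weighs current revenue $\rho_i$ against the continuation value $L_i$ that her price destroys.

### 3.2 Local Estimates

The first estimate shows that a trade contributes almost its whole stand-alone revenue to welfare as soon as its *seller* has the data.

**Lemma 3.3.** In every equilibrium of HAR,
$$\mathrm{SW}\ge0.99\sum_{d(i)\ge2}\mathbb E\big[y_{\pi(i)}r_i\big].$$
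If $b=1$, then also $\mathrm{SW}\ge\sum_{d(i)=1}\mathbb E\,r_i$.

It remains to show that the data travels far enough. The second estimate bounds the damage done by one price.

**Lemma 3.4.** For $d(i)\ge2$ and any choice of an equilibrium for each draw,
$$\mathbb E_w\,L_i(p_i)\le\frac32r_i+\frac{R_i}{20n}.$$

This damage is measured in units of $V$, whereas our benchmark is $R$. The third estimate connects the two through an auxiliary stopping problem, which may collect the weighted revenue of only one trade on each path. Its value is
$$N_i=\max\big\{w_{d(i)}r_i,\ \mathbb E_iN_i^\downarrow\big\}\qquad(d(i)\ge2).$$

**Lemma 3.5.** For $d(i)\ge2$:

- (a) $N_i\le V_i+C_i/\delta$;
- (b) $\mathbb E_w\min\{2N_i,R_i\}\ge\frac23R_i$.

These lemmas explain the choice of weights. Because $1/w_d$ is uniform, an envelope argument bounds the average damage of a price. For the same reason, $\Pr[w_d\ge z]$ is of order $1/z$ for $1\le z\le K$. This heavy tail makes the best *single* weighted revenue comparable to the *sum* of the unweighted revenues.

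### 3.3 Comparison with First-Best Welfare

**Theorem 3.6.** Let Assumption 2.1 hold on a tree of depth $n$. For any choice of an equilibrium for each draw of HAR, the expected welfare over the draw satisfies
$$\mathbb E[\mathrm{SW}]\ \ge\ \frac{R}{50}-45\,n^2C .$$

The local estimates cannot simply be multiplied along a path. The draw is public, so whether the data reaches a seller depends on all the later weights. The proof handles this dependence with a fictitious random cut of the tree that is independent of the weights. Lemma 3.5 shows that substantial value lies below the cut. Lemma 3.4 shows that the prices above the cut destroy only part of it.

**Corollary 3.7.** If, in addition, the prior is $\kappa$-bounded and $R\ge4500n^2C$, then
$$\mathbb E[\mathrm{SW}]\ge\frac{\mathrm{FB}}{100\kappa}.$$

The corollary follows directly from Theorem 3.6 and Fact 2.6. By averaging, each such prior also admits a single deterministic mechanism, depending on the prior, that meets this bound in all of its equilibria.

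## 4 Comparison with Other Mechanisms

This section shows that the features of Corollary 3.7 are necessary. All examples are chains with independent valuations and $v_0=0$.

### 4.1 Comparison within Profit Reallocation Mechanisms

We first consider rules that are fixed without knowledge of the prior.

**Theorem 4.1.** Let $n\ge3$ and $B\ge2$. For every deterministic mechanism $\mathbf t$ on the chain of length $n$, there is a $1$-bounded independent prior with $R\ge BC$ and $\mathrm{FB}>0$ under which every equilibrium has total surplus at most
$$\frac{\ln(nB)}{n-2}\,\mathrm{FB}.$$

For $B=4500n^2$, this fraction is $O(\log n/n)$, while HAR guarantees $1/100$ on the same class of priors. A deterministic prior-free rule can guarantee a fraction $\gamma$ only if $B\ge e^{\gamma(n-2)}/n$.

Knowing the prior does not remove the loss if the mechanism must be budget-balanced.

**Proposition 4.2.** For every $n\ge2$, there is a $1$-bounded independent prior with $C=0$ and $\mathrm{FB}=n+2$ under which every equilibrium of every mechanism with $t_{10}=1$ has total surplus less than $4$.

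The mechanism called OPT in [1] maximizes welfare subject to budget balance. Proposition 4.2 shows that it can be worse than HAR by a factor of order $n$.

The dependence on $\kappa$ is also unavoidable.

**Proposition 4.3.** For all $n\ge2$, $\kappa\ge1$ and $B\ge2$, there is a $\kappa$-bounded independent prior with $R=BC$ and $\mathrm{FB}>0$ under which every equilibrium of every profit reallocation mechanism has total surplus at most $\mathrm{FB}/\kappa$.

### 4.2 Comparison with Arbitrary Sequential Protocols

One might suspect that the factor $n^2$ comes from posted prices, linear shares or ignorance of the prior. We now drop all three restrictions.

**Definition 4.4 (Sequential Protocol).** A sequential protocol is a direct mechanism, possibly randomized and prior-dependent, that chooses indicators $y_1\ge\dots\ge y_n$ and net payments $P_1,\dots,P_n$ of either sign. It must satisfy three conditions.

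- The indicator $y_i$ depends only on the reports of players $1,\dots,i$ and on the protocol's own randomness.
- Truthful reporting is a Bayes–Nash equilibrium and gives every type nonnegative expected utility.
- There is no expected deficit: $\mathbb E\sum_{i\ge1}P_i\ge0$.

The first condition says that a product is made before its later buyers are consulted.

With independent valuations, every equilibrium of a profit reallocation mechanism induces such a protocol. The payment $P_i$ is the price that $i$ pays minus her reallocated income. A player can imitate another type or refuse to buy, which gives the second condition. The sum $\sum_iP_i$ equals the root's income plus any withheld money, which gives the third.

**Theorem 4.5.** For every even $n\ge8$, there is a $1$-bounded independent prior on the chain of length $n$ with
$$R\ge\frac{n^2}{32}\,C\qquad\text{and}\qquad\mathrm{FB}\ge\Big(1-\frac{32}{n^2}\Big)R>0,$$
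under which no sequential protocol has positive total surplus.

Hence any guarantee of the form $\gamma R-\beta C$ with $\gamma>0$ requires $\beta\ge\gamma n^2/32$. Together with Corollary 3.7, this places the worst-case threshold at $R/C=\Theta(n^2)$. Below it, every sequential protocol can fail completely. Above it, one prior-free linear rule obtains a constant fraction of first-best welfare whenever $\kappa$ is bounded.

## 5 Conclusion and Future Work

For $\kappa$-bounded Markov valuations, randomized profit reallocation achieves an $\Omega(1/\kappa)$ fraction of first-best welfare on any tree, provided that marketable value exceeds cost by a sufficiently large multiple of $n^2$. The order $n^2$ is optimal among sequential protocols, and no fixed reallocation rule has the same guarantee.

We have not optimized the constants, and determining the best ones is open. The guarantee holds in expectation over the draw and does not assert that HAR beats the baseline on every instance. As in [1, 2], players neither collude nor create false identities. Allowing these deviations, and allowing products with several inputs, are natural next steps.

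# Appendix

## A Further Related Work

The game, the class of mechanisms and the equilibrium simplification come from [1, 2], which are the closest works. Their theorems compare reallocation with the baseline, while ours compare it with first-best welfare.

Revenue sharing is a classical remedy for double marginalization in supply chains [5]. Efficiency losses in vertical relationships are quantified in [6, 7]. Query incentive networks [8, 9] ask how the reward needed to sustain a chain grows with its depth. There, a reward offered by the root finances the chain. Here, privately informed buyers finance it, and charging them can break it.

Theorem 4.5 uses the accounting of information rents from Myerson and Satterthwaite [10]. It is close in spirit to the many-agent impossibility of Mailath and Postlewaite [11].

Randomization is known to help in bilateral trade [12] and in robust contracting [13]. Dividing values by independent uniform variables is the device behind priority sampling [14]. It is related to the Gumbel-max trick, which Roth et al. [15] apply to prices for a different purpose. The telescoping step in Lemma 3.4 is a discrete form of the envelope theorem [16].

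## B Omitted Proofs

All inductions on the tree run from the leaves toward the root.

### B.1 Proof of Fact 2.6

Markov's inequality gives $r_i\le\mathbb E_iv_i^+$. Giving the data to everyone therefore yields at least $R-C$. For a $\kappa$-bounded prior, $\mathrm{FB}\le\sum_{i\neq0}\mathbb Ev_i^+\le\kappa R$.

For (a), each positive value $a$ contributes $a\Pr_i[v_i=a]\le r_i$ to $\mathbb E_iv_i^+$.

For (b), a nonnegative random variable with a monotone hazard rate is at least its mean with probability at least $1/e$ [4]. Apply this to $v_i$ conditioned on $v_i\ge0$, and post the conditional mean as the price.

For (c), integrate the bound $\Pr_i[v_i\ge p]\le r_i/\max\{p,1\}$ over $0<p\le H$. ∎

### B.2 Proof of Lemma 3.2

We show by induction that, for $d(i)\ge2$, the quantity $V_i$ is the equilibrium expectation of $\sum_kw_{d(k)}p_ky_k$ over the subtree of $i$, given $v_{\pi(i)}$ and given that $\pi(i)$ has the data.

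Suppose this holds for the children of a non-root player $i$. She receives the share $\delta w_{d(k)}$ of every later payment $p_k$. Hence $s_i=v_i+\delta V_i^\downarrow$.

If $d(i)\ge2$, the seller is also a non-root player. Her income from the subtree of $i$ at price $p$ is $\delta$ times the objective in (1). She maximizes it, which completes the induction. That objective equals
$$w_{d(i)}\rho_i(p)-L_i(p)+\mathbb E_i\big[V_i^\downarrow\mathbf 1\{s_i\ge0\}\big],$$
and the last term does not depend on $p$. By (1), $V_i^\downarrow$ involves only weights of depth greater than $d(i)$, and it does not depend on tie-breaking.

Finally, let $d(i)=1$ and $b=0$. Let $I(v_i)$ be the root's expected income from trades strictly below $i$, given that $i$ has the data. Both $I$ and $V_i^\downarrow$ are combinations of the same expected payments with positive coefficients, so they vanish together. The root maximizes $\mathbb E_i[I\,\mathbf 1\{s_i\ge p\}]$. Comparing $p_i$ with price $0$ gives $\mathbb E_i[I\,\mathbf 1\{0\le s_i<p_i\}]=0$. Hence $L_i(p_i)=0$. ∎

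We will use two consequences of the threshold formula:
$$s_i\ge v_i,\qquad V_i^\downarrow\,\mathbf 1\{s_i<0\}\le v_i^-/\delta.\tag{2}$$

### B.3 Proof of Lemma 3.3

A non-root player $i$ has expected utility $\mathbb E\big[y_{\pi(i)}\,\mathbb E_i(s_i-p_i)^+\big]\ge0$. The root receives at least $0.99$ of every payment at depth at least $2$. For the first claim, it therefore suffices to prove that
$$\rho_i(p_i)+\mathbb E_i(s_i-p_i)^+\ge r_i\qquad(d(i)\ge2).\tag{3}$$

Fix $p\ge0$. If $p\ge p_i$, the left side of (3) equals $\mathbb E_i[s_i\mathbf 1\{s_i\ge p_i\}]$, which is at least $\rho_i(p)$. If $p<p_i$, then $L_i(p)\le L_i(p_i)$, so the optimality of $p_i$ gives $\rho_i(p_i)\ge\rho_i(p)$. In both cases the left side is at least $\rho_i(p)\ge p\Pr_i[v_i\ge p]$. Maximizing over $p$ proves (3).

If $b=1$, the root can earn at least $r_i$ from each child $i$ by posting the stand-alone monopoly price, because $s_i\ge v_i$. All other expected utilities are nonnegative, so the second claim follows. ∎

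### B.4 Proof of Lemma 3.4

Let $\rho_i^*=\sup_{p\ge0}\rho_i(p)$.

**Bounding the revenue.** If $s_i\ge p$, then $v_i\ge2p/3$ or $\delta V_i^\downarrow\ge p/3$. By Markov's inequality,
$$\rho_i^*\le\tfrac32r_i+3\delta\,\mathbb E_iV_i^\downarrow.\tag{4}$$
Combining (1) and (4) gives
$$V_i\le K\rho_i^*+\mathbb E_iV_i^\downarrow\le\tfrac32Kr_i+(1+3\delta K)\,\mathbb E_iV_i^\downarrow .$$
Since $\delta K=1/(100n)$, induction yields
$$V_i\le\tfrac32K(1+0.03/n)^{n-d(i)}R_i\le\tfrac53KR_i .$$
Substituting this bound for the children of $i$ into (4), we obtain, for every draw,
$$\rho_i^*\le\tfrac32r_i+5\delta KR_i=\tfrac32r_i+\frac{R_i}{20n}.\tag{5}$$

**Averaging over one weight.** Fix $v_{\pi(i)}$, the bit $b$ and all weights except $w_{d(i)}$. By Lemma 3.2, the functions $\rho_i$ and $L_i$ are then fixed. Put
$$f(\xi)=\sup_{p\ge0}\big(\rho_i(p)-\xi L_i(p)\big).$$
Let $p^{(\ell)}$ be the equilibrium price when $\ell_{d(i)}=\ell$. It attains $f(\ell/K)$. Evaluating the objective at the same price with $\xi=(\ell-1)/K$ gives
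$$f\Big(\frac{\ell-1}K\Big)\ge f\Big(\frac\ell K\Big)+\frac1KL_i(p^{(\ell)}).$$
Summing over $\ell$,
$$\frac1K\sum_{\ell=1}^KL_i(p^{(\ell)})\le f(0)-f(1)\le\rho_i^*,$$
where price $0$ shows that $f(1)\ge0$. Now apply (5) and average over the other weights. ∎

### B.5 Proof of Lemma 3.5

**Proving (a).** Posting the stand-alone monopoly price in (1) gives $V_i\ge w_{d(i)}r_i$. Posting price $0$ and using (2) gives $V_i\ge\mathbb E_i[V_i^\downarrow-v_i^-/\delta]$. By induction,
$$V_i+C_i/\delta\ge\mathbb E_i\big[V_i^\downarrow+C_i^\downarrow/\delta\big]\ge\mathbb E_iN_i^\downarrow .$$
Thus $V_i+C_i/\delta$ dominates both terms in the definition of $N_i$.

**Proving (b).** For a nonnegative function $X$ of the weights, let $\operatorname{hm}(X)=1/\mathbb E_w[1/X]$ be its harmonic mean. We set $\operatorname{hm}(X)=0$ if $X$ vanishes at some draw. The Cauchy–Schwarz inequality gives
$$\operatorname{hm}(X)=\min\big\{\mathbb E_w[Z^2X]:\ \mathbb E_wZ=1\big\}.$$
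As a minimum of linear functionals, $\operatorname{hm}$ is superadditive under sums and integrals.

Fix $v_{\pi(i)}$, and put $X=\mathbb E_iN_i^\downarrow$ and $\phi=\operatorname{hm}(X)$. Superadditivity gives
$$\phi\ge\mathbb E_i\sum_{k:\ \pi(k)=i}\operatorname{hm}(N_k).\tag{6}$$
Let $\sigma=1-1/(2K)$. We claim that
$$\operatorname{hm}(N_i)\ge\sigma\phi+r_i/2.\tag{7}$$
If $r_i=0$ or $\phi=0$, this follows from $N_i\ge\max\{r_i,X\}$. Assume that both are positive.

The variable $\xi=\ell_{d(i)}/K$ is independent of $X$, and $r_i/N_i=\min\{\xi,r_i/X\}$. The function $g(u)=\mathbb E\min\{\xi,u\}$ is concave. By Jensen's inequality,
$$\mathbb E_w[r_i/N_i]=\mathbb E_w\,g(r_i/X)\le g(r_i/\phi).\tag{8}$$
At the points $u\in\{0,1/K,\dots,1\}$, direct summation gives
$$g(u)=u\Big(1-\frac{u-1/K}{2}\Big).$$
Between these points $g$ is linear and the right side is concave. So $g$ is at most the right side on $[0,1]$. Using $1/(1-z)\ge1+z$ for $z<1$, we obtain
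$$\frac1{g(u)}\ge\frac\sigma u+\frac12\qquad(0<u\le1).$$
This inequality also holds for $u>1$, where $g(u)=g(1)$ and the right side decreases. Taking $u=r_i/\phi$ in (8) proves (7).

By (6), (7) and induction, $\operatorname{hm}(N_i)\ge\frac12\sigma^{n-d(i)}R_i$. Since $\sigma^n\ge1-n/(2K)=3/4$, it follows that $\operatorname{hm}(N_i)\ge\frac38R_i$.

Part (b) is trivial if $R_i=0$. Otherwise, use the inequality $\min\{z,R_i\}\ge R_i-R_i^2/(4z)$, valid for all $z>0$. It gives
$$\mathbb E_w\min\{2N_i,R_i\}\ge R_i-\frac{R_i^2}{8\operatorname{hm}(N_i)}\ge\frac23R_i .\qquad∎$$

### B.6 Proof of Theorem 3.6

Condition on $b=0$ until the last step.

**The random cut.** For $d(i)\ge2$, let $h_i=9r_i/(R_i+9r_i)$, with $h_i=0$ if $R_i=0$. This number does not depend on the weights. It satisfies
$$(1-h_i)(R_i+9r_i)=R_i,\qquad h_iR_i=9(1-h_i)r_i\le9r_i.\tag{9}$$
For $d(i)\ge2$, define
$$\begin{aligned}
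M_i&=h_i\min\{2N_i,R_i\}+(1-h_i)\,\mathbb E_iM_i^\downarrow,\\
D_i&=(1-h_i)\big(L_i(p_i)+\mathbb E_iD_i^\downarrow\big),\\
G_i&=r_i+\mathbb E_i\big[x_iG_i^\downarrow\big].
\end{aligned}$$
All three are nonnegative. To interpret them, imagine descending the tree and cutting at trade $i$ with probability $h_i$. Then $M_i$ is the truncated value at the cut, and $D_i$ is the damage done above the cut. The quantity $G_i$ is the stand-alone revenue of the trades whose sellers actually obtain the data.

Since $\mathbb E_iN_i^\downarrow\le N_i$, induction gives $M_i\le2N_i$. By Lemma 3.5(a),
$$M_i\le2V_i+2C_i/\delta.\tag{10}$$

**Value at the cut.** We claim that $\mathbb E_wM_i\ge\frac35R_i$. By Lemma 3.5(b), induction and (9),
$$\mathbb E_wM_i\ge\tfrac23h_iR_i+\tfrac35(1-h_i)(R_i-r_i)=\tfrac35(1-h_i)(R_i+9r_i)=\tfrac35R_i .$$

**Damage above the cut.** We claim that
$$\mathbb E_wD_i\le\Big(\frac3{20}+\frac{n-d(i)+1}{20n}\Big)R_i .$$
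By Lemma 3.4 and induction,
$$\begin{aligned}
\mathbb E_wD_i&\le(1-h_i)\Big(\frac32r_i+\frac{R_i}{20n}+\Big(\frac3{20}+\frac{n-d(i)}{20n}\Big)(R_i-r_i)\Big)\\
&\le\frac3{20}(1-h_i)(R_i+9r_i)+\frac{n-d(i)+1}{20n}R_i ,
\end{aligned}$$
and (9) proves the claim. In particular, $\mathbb E_wD_i\le R_i/5$. Therefore
$$\mathbb E_w[M_i-2D_i]\ge R_i/5.\tag{11}$$

**An inequality for each fixed draw.** Put $\Phi_i=M_i-2D_i-2C_i/\delta$ for $d(i)\ge2$. For any non-root $i$, applying (10) to her children gives
$$x_i\Phi_i^\downarrow\ge M_i^\downarrow-2D_i^\downarrow-2(1-x_i)V_i^\downarrow-2C_i^\downarrow/\delta .$$
Indeed, this is an equality when $x_i=1$, and the right side is nonpositive when $x_i=0$.

A buyer who refuses has either $0\le s_i<p_i$ or $s_i<0$. By (2),
$$\mathbb E_i\big[(1-x_i)V_i^\downarrow\big]\le L_i(p_i)+\mathbb E_iv_i^-/\delta .$$
Combining the last two displays,
$$\mathbb E_i\big[x_i\Phi_i^\downarrow\big]\ge\mathbb E_i\big[M_i^\downarrow-2D_i^\downarrow\big]-2L_i(p_i)-2C_i/\delta.\tag{12}$$

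We now prove by induction that $9G_i\ge\Phi_i$ for $d(i)\ge2$:
$$\begin{aligned}
9G_i&\ge h_i\min\{2N_i,R_i\}+(1-h_i)\,\mathbb E_i\big[9x_iG_i^\downarrow\big]\\
&\ge h_i\min\{2N_i,R_i\}+(1-h_i)\,\mathbb E_i\big[x_i\Phi_i^\downarrow\big]\\
&\ge M_i-2D_i-2(1-h_i)C_i/\delta\ \ge\ \Phi_i .
\end{aligned}$$
The first line uses (9) and $G_i^\downarrow\ge0$. The second uses the induction hypothesis, and the third uses (12).

**The root.** Let $d(i)=1$. Then $L_i(p_i)=0$ by Lemma 3.2. Using $9G_i^\downarrow\ge\Phi_i^\downarrow$, then (12), and then (11) for the children of $i$, we obtain
$$9\,\mathbb E_w\mathbb E_i\big[x_iG_i^\downarrow\big]\ge\frac{R_i-r_i}{5}-400n^2C_i .$$
Sum over the children of the root and average over $v_0$. Write $R'=\sum_{d(i)=1}\mathbb E\,r_i$. Unrolling the definition of $G$ gives
$$\mathbb E_w\sum_{d(i)\ge2}\mathbb E\big[y_{\pi(i)}r_i\big]\ge\frac{R-R'}{45}-\frac{400}9n^2C .$$

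Finally, apply the first part of Lemma 3.3 when $b=0$ and the second part when $b=1$:
$$\mathbb E[\mathrm{SW}]\ge\frac{R'}{50}+\frac{49}{50}\cdot\frac{99}{100}\Big(\frac{R-R'}{45}-\frac{400}9n^2C\Big)\ge\frac R{50}-45n^2C.\qquad∎$$

### B.7 Proof of Theorem 4.1

We may assume that $\ln(nB)<n-2$, since total surplus never exceeds $\mathrm{FB}$.

**Case 1: $t_{j,j-1}<1/B$ for some $j\ge2$.** Let $v_{j-1}=-1$ and $v_j=B$, and let all other valuations be $0$. Then $R=B$, $C=1$ and $\mathrm{FB}=B-1$. By backward induction, the players after $j$ have threshold $0$ and pay nothing. Hence $s_j=B$ and $s_{j-1}\le-1+t_{j,j-1}B<0$. Trade $j-1$ never occurs, so total surplus is $0$.

**Case 2: $t_{j,j-1}\ge1/B$ for all $j\ge2$.** Define $A_n=1$ and $A_i=\sum_{j>i}t_{ji}A_j$ for $1\le i<n$. Consider a walk that starts at $n$, moves from $j$ to $i$ with probability $t_{ji}$, and otherwise stops. Then $A_i$ is the probability that it visits $i$, so $A_i\in[0,1]$.

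For $2\le j\le n$, put
$$\theta_j=\frac{A_{j-1}}{t_{j,j-1}}\in[0,B],\qquad S_j=\theta_j+\dots+\theta_n,\qquad\gamma=\frac{\ln((n-1)B)}{n-2}\in(0,1).$$
Note that $S_n=\theta_n=1$.

Some $a\in\{2,\dots,n-1\}$ satisfies $\theta_a\le\gamma S_a$. Otherwise $S_{j+1}<(1-\gamma)S_j$ for every $j$ in this range, which would give
$$1=S_n<e^{-\gamma(n-2)}S_2\le e^{-\gamma(n-2)}(n-1)B=1 .$$
Take the largest such $a$. Then $\theta_j>0$ for all $j>a$.

*The prior.* Fix $q\in(0,1/2)$. Let $v_j=0$ for $j<a$, and let $v_n=1$. For $a\le j<n$, let $v_j=r_j/q$ with probability $q$ and $v_j=0$ otherwise, where
$$r_a=\gamma S_a,\qquad r_j=(1-2q)\theta_j\quad(a<j<n).$$
These numbers are the stand-alone revenues. The prior is $1$-bounded, with $C=0$ and $\mathrm{FB}=R\ge(1-2q)S_a$.

*The equilibrium.* We show by backward induction that every trade $j>a$ has price $A_j$, and that this price is always accepted. This holds for $j=n$, because $s_n=1$ and $t_{n,n-1}>0$.

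Let $a\le j<n$, and suppose that the claim holds for all later trades. Then $s_j=v_j+A_j$. If price $p$ is accepted, the seller's income is
$$t_{j,j-1}\,p+\sum_{k>j}t_{k,j-1}A_k=t_{j,j-1}(p-A_j+\theta_j).$$
Only two prices can therefore be optimal. The low price $A_j$ earns $t_{j,j-1}\theta_j$. The high price $A_j+r_j/q$ earns $t_{j,j-1}(r_j+q\theta_j)$.

For $j>a$, we have $r_j+q\theta_j=(1-q)\theta_j<\theta_j$. The low price is uniquely optimal, which completes the induction. For $j=a$, we have $r_a\ge\theta_a$ and $r_a>0$, so $r_a+q\theta_a>\theta_a$. The high price is uniquely optimal.

Thus trade $a$ occurs only when $v_a>0$. By independence, total surplus is at most
$$r_a+qR\le\Big(\frac\gamma{1-2q}+q\Big)\mathrm{FB}.$$
Since $\gamma<\ln(nB)/(n-2)$, a sufficiently small $q$ proves the theorem. ∎

### B.8 Proof of Proposition 4.2

We first prove a payment bound that is also used for Theorem 4.5. For a sequential protocol, let $Y_i=\Pr[y_i=1]$ and $Y_0=1$.

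**Lemma B.1.** Suppose that valuations are independent. Let $0\le q<1$ and $c,u>0$.

- (a) If $v_i=0$ with probability $q$ and $v_i=-c$ otherwise, then $\mathbb EP_i\le-\frac c{1-q}(Y_i-qY_{i-1})$.
- (b) If $v_i=u$ with probability $q$ and $v_i=0$ otherwise, then $\mathbb EP_i\le\frac{qu}{1-q}(Y_{i-1}-Y_i)$.

*Proof.* If $q=0$, both claims follow from individual rationality. Otherwise, let $v_i$ take the high value $\alpha$ with probability $q$ and the low value $\beta$ with probability $1-q$. Let $z'$ and $z$ be the probabilities that $y_i=1$ given the high and the low value, respectively. Then $Y_i=qz'+(1-q)z$. Also $z'\le Y_{i-1}$, because $y_i\le y_{i-1}$ and $y_{i-1}$ is independent of $v_i$.

The low type has nonnegative utility. The high type can imitate her, so its utility is at least $(\alpha-\beta)z$. Expected payment is expected value minus expected utility, and therefore
$$\mathbb EP_i\le q\alpha z'+(1-q)\beta z-q(\alpha-\beta)z=q\alpha(z'-z)+\beta z .$$
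For (a), use $(1-q)z\ge Y_i-qY_{i-1}$. For (b), use $(1-q)(z'-z)=z'-Y_i\le Y_{i-1}-Y_i$. ∎

We now prove the proposition. Let $v_1=3n$ with probability $1/n$. For $i\ge2$, let $v_i=2$ with probability $1/2$. Otherwise valuations are $0$. This prior is $1$-bounded, with $C=0$ and $\mathrm{FB}=n+2$.

If $t_{10}=1$, the root earns at least $3$ in equilibrium, because it can post the price $3n$.

Suppose that player $1$ buys when $v_1=0$. By independence, $s_1-v_1$ is constant, so she always buys and $Y_1=1$. Lemma B.1(b) then gives $\mathbb EP_1\le0$ and $\sum_{i\ge2}\mathbb EP_i\le2$. The root's income is at most $\sum_i\mathbb EP_i\le2$, a contradiction.

Hence trade $1$ occurs only when $v_1=3n$. Total surplus is at most $3+(n-1)/n<4$. ∎

### B.9 Proof of Proposition 4.3

Let $v_1=-1$. Let $v_2$ take values in $[1,B^\kappa]$, with $\Pr[v_2\ge p]=p^{1/\kappa-1}$ on that interval. All later valuations are $0$, so later players pay nothing.

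The revenue $p\Pr[v_2\ge p]$ is uniquely maximized at $p=B^\kappa$, where it equals $B$. Moreover, $\mathbb Ev_2=1+\kappa(B-1)\le\kappa B$. Thus the prior is $\kappa$-bounded, with $R=B$, $C=1$ and $\mathrm{FB}=\kappa(B-1)$.

If player $1$ does not buy, total surplus is $0$. If she buys, then $t_{21}>0$, so she posts the price $B^\kappa$. Total surplus is then $B-1=\mathrm{FB}/\kappa$. ∎

### B.10 Proof of Theorem 4.5

Write $n=2m$ and $u=m^2-3m/4$. Take independent valuations as follows.

- For $i\le m$, let $v_i=0$ with probability $(i-1)^2/i^2$, and let $v_i=-(2i-1)$ otherwise.
- For $i>m$, let $v_i=u$ with probability $1/2$, and let $v_i=0$ otherwise.

This prior is $1$-bounded, and
$$C=\sum_{i=1}^m\frac{(2i-1)^2}{i^2}\le4m-3,\qquad R=\frac{mu}2=\frac{m^2}8(4m-3)\ge\frac{n^2}{32}C .$$
Fact 2.6 gives $\mathrm{FB}\ge R-C\ge(1-32/n^2)R$.

Consider any sequential protocol. Lemma B.1 gives
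$$\mathbb EP_i\le(i-1)^2Y_{i-1}-i^2Y_i\quad(i\le m),\qquad\mathbb EP_i\le u(Y_{i-1}-Y_i)\quad(i>m).$$
Both sums telescope. Since there is no expected deficit,
$$0\le\sum_{i=1}^n\mathbb EP_i\le-m^2Y_m+uY_m=-\frac{3m}4Y_m .$$
Hence $Y_m=0$. No player with a positive valuation ever obtains the data, so total surplus is at most $0$. ∎
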